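# The Exact Order of the Penalization-Gradient Algorithm for Hölder Continuous Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the iteration $x_k=(I+\lambda\beta\partial\Psi)^{-1}(x_{k-1}-\lambda Ax_{k-1})$, with constant parameters, follows the solution of $u'+Au+\beta\partial\Psi(u)\ni0$ on a bounded time interval. Here $A$ is a monotone, continuous, $\nu$-Hölder operator on a real Hilbert space, $0\le\nu<1$, the function $\Psi$ is proper, convex and lower semicontinuous, and $\partial\Psi(x_0)\ne\emptyset$. The error is $O(\lambda^{p})$, where $p=1/(2-2\nu)$ for $\nu\le1/3$, $p=(1+\nu)/(2-\nu+\nu^2)$ for $1/3\le\nu\le1/2$, and $p=(2+2\nu)/(3+\nu)$ for $\nu\ge1/2$. If $\Psi=0$, the second formula holds for all $\nu\ge1/3$. The same orders hold for the implicit Euler scheme. None of them can be improved, even for one fixed problem in $\mathbb R^3$. For $0<\nu<1$, replacing $A$ by its Yosida approximate of parameter $\lambda$ strictly lowers the worst-case order.

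## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_C$, and let $A:H\to H$ be monotone. The associated variational inequality is

$$A\bar x+N_C(\bar x)\ni0. \tag{1.1}$$

Following Passty [1] and Attouch et al. [2], Moudafi and Al-Shemas [3] write $C=\operatorname{argmin}\Psi$ and study the penalization-gradient algorithm

$$x_k=(I+\lambda_k\beta_k\partial\Psi)^{-1}(x_{k-1}-\lambda_kAx_{k-1}). \tag{1.2}$$

Their theorems require $A$ to be inverse strongly monotone, or else Lipschitz continuous and strongly monotone. A rougher operator is first replaced by its Yosida approximate $A_\gamma=(I-(I+\gamma A)^{-1})/\gamma$, which costs an error $o(\sqrt\gamma)$ in the strongly monotone case. We ask how accurate (1.2) itself is for operators between the Lipschitz and the multivalued ones.

For a merely monotone $A$ the iterates need not converge, as a plane rotation shows. What they approximate is the solution of the evolution inequality

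$$u'+Au+\beta\partial\Psi(u)\ni0,\qquad u(0)=x_0. \tag{1.3}$$

We fix $\beta>0$ and a step $\lambda\in\,]0,1]$, and treat two schemes together:

$$\frac{x_k-x_{k-1}}{\lambda}+Ax_j+\beta\partial\Psi(x_k)\ni0. \tag{1.4}$$

The choice $j=k-1$ for all $k$ gives (1.2). The choice $j=k$ for all $k$ gives the implicit Euler, or proximal point, method. For $T>0$, set

$$\operatorname{err}(\lambda)=\max_{k\lambda\le T}\|x_k-u(k\lambda)\|.$$

Two orders are classical. The estimate of Crandall and Liggett [4] gives the implicit method order $1/2$ for every maximal monotone operator; see also [5]. Unbounded skew-adjoint operators show that this cannot be improved in infinite dimension. Order $1$ was obtained for subdifferentials by Rulla [6] and Savaré [7], and for angle-bounded operators and Lipschitz perturbations by Nochetto et al. [8]; see also Bastien and Schatzman [9]. For a $\nu$-Hölder operator and $\Psi=0$, the usual energy estimate gives $1/(2-\nu)$. We know of no sharp result between the two classical cases.

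Our assumptions are the following.

**(H1)** $A:H\to H$ is monotone and continuous, and $\|Ax-Ay\|\le K\|x-y\|^\nu$ whenever $0<\|x-y\|\le1$, where $0\le\nu<1$.

**(H2)** $\Psi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\|Ax_0+\xi_0\|\le V$ for some $\xi_0\in\beta\partial\Psi(x_0)$.

We prove that the exact worst-case order of both schemes is $p(\nu)$ in general and $p_0(\nu)$ when $\Psi=0$:

| | $0\le\nu\le1/3$ | $1/3\le\nu\le1/2$ | $1/2\le\nu<1$ |
|---|---|---|---|
| $p(\nu)$ | $\dfrac1{2-2\nu}$ | $\dfrac{1+\nu}{2-\nu+\nu^2}$ | $\dfrac{2+2\nu}{3+\nu}$ |
| $p_0(\nu)$ | $\dfrac1{2-2\nu}$ | $\dfrac{1+\nu}{2-\nu+\nu^2}$ | $\dfrac{1+\nu}{2-\nu+\nu^2}$ |

Thus $p(1/3)=3/4$ and $p(1/2)=6/7$, where the energy estimate gives $3/5$ and $2/3$. The table is summarized by

$$p=\frac1{1+(1-\sigma)(1-\mu)},\qquad \sigma=\min\Big\{\frac{\nu}{1-\nu},\frac{2\nu}{1+\nu}\Big\}, \tag{1.5}$$

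with $\mu=\min\{\nu,1/2\}$ for $p(\nu)$ and $\mu=\nu$ for $p_0(\nu)$. We also set $\theta=\min\{\sigma,1/2\}$. Note that $\nu\le\sigma<1$.

Three lemmas will be used. The first is standard; see [10, Theorem 3.1 and Lemma 3.3].

**Lemma 1.1.** *Under (H1) and (H2), $A+\beta\partial\Psi$ is maximal monotone and (1.3) has a unique Lipschitz solution. Its right derivative $u'(t)$ exists and satisfies (1.3) at every $t\ge0$, and $\|u'\|$ is nonincreasing and at most $V$. With $\xi=-u'-Au$, one has $\beta\Psi(u(t))-\beta\Psi(x_0)=\int_0^t\langle\xi,u'\rangle$.*

The second is a form of the inequality that underlies the first-order estimates of [6–8].

**Lemma 1.2.** *If $\xi_i\in\partial\Psi(z_i)$ for $1\le i\le4$, then*

$$\langle\xi_1-\xi_2,z_3-z_4\rangle\le\langle\xi_3-\xi_2,z_3-z_2\rangle+\langle\xi_4-\xi_1,z_4-z_1\rangle. \tag{1.6}$$

*Proof.* The numbers $b_{ij}=\Psi(z_i)-\Psi(z_j)-\langle\xi_j,z_i-z_j\rangle$ are nonnegative, and $b_{ij}+b_{ji}=\langle\xi_i-\xi_j,z_i-z_j\rangle$. The left side of (1.6) equals $b_{32}+b_{41}-b_{31}-b_{42}$. □

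The third takes the place of inverse strong monotonicity. For the gradient of a smooth convex function, the Baillon–Haddad theorem [11] bounds $\|Ax-Ay\|$ in terms of $\langle Ax-Ay,x-y\rangle$. This fails for a rotation, but such a bound always holds for second differences. The proof is a quantitative form of Minty's argument.

**Lemma 1.3.** *Under (H1), for all $x,y\in H$ and $0<\rho\le1$,*

$$\Big\|Ax+Ay-2A\Big(\frac{x+y}2\Big)\Big\|\le\frac{\langle Ax-Ay,x-y\rangle}{2\rho}+2K\rho^\nu. \tag{1.7}$$

*Proof.* Let $m=(x+y)/2$, $d=(y-x)/2$ and $\|e\|=\rho$. Adding the inequalities

$$\langle A(m+e)-Ax,d+e\rangle\ge0,\qquad \langle Ay-A(m+e),d-e\rangle\ge0$$

gives $\langle Ax+Ay-2A(m+e),e\rangle\le\langle Ay-Ax,d\rangle$. Replace $A(m+e)$ by $Am$, at a cost of $2K\rho^{1+\nu}$, and maximize over $e$. □

## 2. Main Results

In Sections 2.1 and 2.2 we write $\Psi$ for $\beta\Psi$, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\nu,K,V,T$.

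Subtracting $Ax_0$ from $A$ and adding $\langle Ax_0,\cdot\rangle$ to $\Psi$ changes neither (1.3) nor (1.4). We therefore assume $Ax_0=0$ and $\|\xi_0\|\le V$. The case $\Psi=0$ becomes that of a linear $\Psi$. Subdividing a segment gives $\|Ax-Ay\|\le K(1+\|x-y\|)$, so the Hölder bound holds at any bounded distance, with a larger constant.

### 2.1. Regularity of the Trajectory

For $t\ge0$ put $a(t)=Au(t)$ and $\xi(t)=-u'(t)-a(t)\in\partial\Psi(u(t))$. For $t<0$ put $u=x_0$, $u'=a=0$ and $\xi=\xi_0$. Let $\|\cdot\|_2$ be the norm of $L^2(0,T;H)$, let $\Delta_sf(t)=f(t+s)-f(t)$, and set

$$G_s=\langle\Delta_sa,\Delta_su\rangle+\langle\Delta_s\xi,\Delta_su\rangle.$$

Both terms are nonnegative, and $G_s\le2V^2|s|$. For $s>0$ we have $\frac12\frac d{dt}\|\Delta_su\|^2=-G_s$ almost everywhere on $[0,\infty[$, and $G_s=0$ on $]-\infty,-s[$. Since $G_{-s}$ is a translate of $G_s$,

$$\int_{\mathbb R}G_s\le3V^2s^2\qquad\text{for all }s\in\mathbb R. \tag{2.1}$$

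The next result shows that $A$ is smoother along a trajectory than (H1) suggests. For subdifferentials, regularity of this type goes back to [7].

**Proposition 2.1.** *Under (H1) and (H2), for $0<|s|\le1$,*

$$\|\Delta_sa\|_2\lesssim|s|^\sigma,\qquad \|\Delta_su'\|_2+\|\Delta_s\xi\|_2\lesssim|s|^\theta. \tag{2.2}$$

*Proof.* For $\nu=0$ this follows from boundedness. Let $\nu>0$ and, at first, $s>0$. We use the norm $|f|_*^2=\int_0^\infty\|f(t)\|^2e^{-t}dt$. It satisfies $\|f\|_2\lesssim|f|_*$ and $|f(\cdot+\tau)|_*\le\sqrt e\,|f|_*$ for $0\le\tau\le1$. Put $m(s)=|\Delta_s^2u|_*$.

Apply Lemma 1.3 to $u(t)$ and $u(t+2s)$ with $\rho=\min\{1,G_{2s}(t)^{1/(1+\nu)}\}$, letting $\rho\to0$ if $G_{2s}(t)=0$. Their midpoint is $u(t+s)+\frac12\Delta_s^2u(t)$, so

$$\|\Delta_s^2a\|\lesssim G_{2s}^{\nu/(1+\nu)}+\|\Delta_s^2u\|^\nu .$$

Jensen's inequality and (2.1) give

$$|\Delta_s^2a|_*\lesssim s^{2\nu/(1+\nu)}+m(s)^\nu. \tag{2.3}$$

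By (1.3), for $t\ge0$,

$$\|\Delta_s^3u(t)\|^2=-\int_0^s\big\langle\Delta_s^2a(t+\tau)+\Delta_s^2\xi(t+\tau),\ \Delta_s^3u(t)\big\rangle\,d\tau .$$

Write $\Delta_s^2\xi$ as a sum of two first differences and $\Delta_s^3u$ as a sum of four. Then $-\langle\Delta_s^2\xi(t+\tau),\Delta_s^3u(t)\rangle$ is a sum of eight terms of the form appearing on the left of (1.6), with all times in $[t,t+3s]$. By Lemma 1.2 and (2.1), for each $\tau$ it is bounded above by a nonnegative function of $t$ with integral $O(s^2)$. Hence

$$|\Delta_s^3u|_*^2\lesssim s\,|\Delta_s^2a|_*\,|\Delta_s^3u|_*+s^3,$$

and (2.3) yields

$$|\Delta_s^3u|_*\lesssim s^{1+\theta}+s\,m(s)^\nu. \tag{2.4}$$

We now lower the order of the differences, as in the proof of Marchaud's inequality [12]. From $4\Delta_s^2u=\Delta_{2s}^2u-3\Delta_s^3u-\Delta_s^3u(\cdot+s)$ we get

$$m(s)\le\tfrac14m(2s)+O\big(s^{1+\theta}\big)+O\big(s\,m(s)^\nu\big).$$

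By Young's inequality, the last term is at most $\frac14m(s)+O(s^{1/(1-\nu)})$, and $1/(1-\nu)\ge1+\theta$. Therefore

$$m(s)\le\tfrac13m(2s)+O(s^{1+\theta}).$$

Since $2^{1+\theta}<3$ and $m\le2V$ on $]1/2,1]$, iteration gives $m(s)\lesssim s^{1+\theta}$.

Next, $\nu(1+\theta)\ge\sigma$. There is equality for $\nu\le1/3$, and for $\nu\ge1/3$ the inequality reads $3\nu/2\ge2\nu/(1+\nu)$. So (2.3) gives $|\Delta_s^2a|_*\lesssim s^\sigma$. Since $2\Delta_s=\Delta_{2s}-\Delta_s^2$ and $2^\sigma<2$, the same iteration gives $|\Delta_sa|_*\lesssim s^\sigma$.

Summing the identity $\Delta_{2s}u/(2s)-\Delta_su/s=\Delta_s^2u/(2s)$ over dyadic scales gives $|u'-\Delta_su/s|_*\lesssim s^\theta$. Consequently

$$|\Delta_su'|_*\le|\Delta_s(u'-\Delta_su/s)|_*+m(s)/s\lesssim s^\theta,$$

and the same bound follows for $\xi=-u'-a$.

For $s<0$, the interval $[|s|,T]$ is covered by translation. The interval $[0,|s|]$ contributes $O(|s|^{1/2})$ for $u'$ and $\xi$, and $O(|s|^{\nu+1/2})$ for $a$. This suffices because $\theta\le1/2$ and $\sigma\le\nu+1/2$. □

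### 2.2. The Error Estimate

**Theorem 2.2.** *Assume (H1) and (H2). There is a constant $M$, depending only on $\nu,K,V,T$, such that both schemes (1.4) satisfy*

$$\operatorname{err}(\lambda)\le M\lambda^{p(\nu)}\qquad(0<\lambda\le1).$$

*If $\Psi=0$, this holds with $p_0(\nu)$ in place of $p(\nu)$.*

*Proof.* We may shorten the interval so that $T=N\lambda$ with $N\ge1$. Below, $\tau$ denotes any node $k\lambda\le T$.

*Step 1: the energy identity.* Let $U$ be the piecewise affine interpolant of the iterates. On $](k-1)\lambda,k\lambda[$ put

$$x=x_k,\qquad y=x_j,\qquad \eta=-U'-Ay\in\partial\Psi(x),\qquad \ell(t)=k\lambda-t.$$

Then $x=U+\ell U'$ and $y=x-\vartheta\lambda U'$, where $\vartheta=k-j\in\{0,1\}$. Set

$$e=U-u,\qquad g=Ay-a,\qquad \zeta=\eta-\xi,\qquad D=\langle g,y-u\rangle+\langle\zeta,x-u\rangle.$$

Both terms of $D$ are nonnegative. Since $e'=-g-\zeta$,

$$\frac12\|e(\tau)\|^2+\int_0^\tau D=-\int_0^\tau\ell\,\langle e',U'\rangle-\vartheta\lambda\int_0^\tau\langle g,U'\rangle. \tag{2.5}$$

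Define

$$E=\lambda+\max_{[0,T]}\|e\|+\Big(\int_0^TD\Big)^{1/2},\qquad W=\|e'\|_2.$$

As $u$ is Lipschitz, $E^2$ is bounded, up to a constant, by $\lambda^2$ plus the largest value of (2.5) over the nodes.

Nonexpansiveness of resolvents gives, for both schemes,

$$\|x_k-x_0\|\le(1+\lambda K)\|x_{k-1}-x_0\|+\lambda(K+V).$$

So the iterates and $g$ are bounded, and $\|g\|\lesssim E^\nu$. One step contributes at most $\lambda^2\big(-\frac12\|U'\|^2+O(\|U'\|)\big)\lesssim\lambda^2$ to the right side of (2.5). Hence $E\lesssim\sqrt\lambda$. If $E>1$, then $\lambda$ is bounded below and the theorem follows. We assume $E\le1$.

*Step 2: the terms containing $\Psi$.* Put $\delta=E^{\min\{\nu,1/2\}}$ and $Q=\delta(W+\delta)$, so that $E\le\delta^2\le Q$. We claim that

$$\int_0^\tau\langle\zeta,u'\rangle=O(Q),\qquad \int_0^\tau\langle\xi,e'\rangle=O(Q). \tag{2.6}$$

For a function $f$, let $f^s(t)=s^{-1}\int_0^sf(t+r)\,dr$. Integration by parts gives

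$$\int_0^\tau\langle f,e'\rangle=\int_0^\tau\langle f-f^s,e'\rangle+\langle f^s(\tau),e(\tau)\rangle-\frac1s\int_0^\tau\langle\Delta_sf,e\rangle. \tag{2.7}$$

Take $s=\pm E$. By Proposition 2.1 and Step 1, the functions $g$, $\Delta_s\xi$, $\xi-\xi^s$ and $u'-\Delta_su/s$ have $L^2$ norm $O(\delta)$. Therefore $\zeta$ and $U'-\Delta_su/s$ have $L^2$ norm $O(W+\delta)$.

Lemma 1.2 with $z_2=z_4=u(t)$ gives

$$\langle\zeta,\Delta_su\rangle\le D+G_s,\qquad \langle\Delta_s\xi,x-u\rangle\le D+G_s, \tag{2.8}$$

and $\int_0^T(D+G_s)\lesssim E^2$. For the first left side we have

$$\frac1s\int_0^\tau\langle\zeta,\Delta_su\rangle=\int_0^\tau\langle\zeta,u'\rangle+O(Q).$$

For the second, $x-u=e+\ell U'$ with $0\le\ell\le|s|$, and

$$\int_0^T|\langle\Delta_s\xi,U'\rangle|\le\frac1{|s|}\int_0^TG_s+\|\Delta_s\xi\|_2\,\|U'-\Delta_su/s\|_2\lesssim Q.$$

Thus (2.7) with $f=\xi$ shows that

$$\frac1s\int_0^\tau\langle\Delta_s\xi,x-u\rangle=-\int_0^\tau\langle\xi,e'\rangle+O(Q).$$

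Integrating (2.8), dividing by $E$ and using both signs of $s$ proves (2.6).

*Step 3: the velocity error.* Convexity gives $\int_0^T\langle\eta,U'\rangle\ge\Psi(x_N)-\Psi(x_0)$. By Lemma 1.1 and (2.6),

$$\int_0^T\langle\zeta,U'\rangle\ge\Psi(x_N)-\Psi(u(T))-\int_0^T\langle\xi,e'\rangle\ge\langle\xi(T),e(T)\rangle-O(Q)\ge-O(Q).$$

It follows that

$$W^2=-\int_0^T\langle g,e'\rangle+\int_0^T\langle\zeta,u'\rangle-\int_0^T\langle\zeta,U'\rangle\lesssim\delta(W+\delta).$$

So $W\lesssim\delta$ and $Q\lesssim\delta^2$. If $\Psi$ is linear, then $\zeta=0$ and $W=\|g\|_2\lesssim E^\nu$. In both cases $W\lesssim E^\mu$, with $\mu$ as in (1.5).

*Step 4: conclusion.* Let $b=1-(1-\sigma)(1-\mu)$. Then $b\le1$, and for $\nu\le1/2$ we have $b=\nu+\sigma(1-\nu)\le2\nu$. Hence $\delta^2\le E^b$. Apply (2.7) with $f=a$ and $s=E^{1-\mu}$. By Proposition 2.1,

$$\Big|\int_0^\tau\langle a,e'\rangle\Big|\lesssim s^\sigma E^\mu+E+s^{\sigma-1}E\lesssim E^b. \tag{2.9}$$

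We have $-\langle e',u'\rangle=\langle a+\xi,e'\rangle=\langle g+\zeta,u'\rangle$ and $U'=u'+e'$. So (2.6), (2.9) and Step 3 give

$$\int_0^\tau\langle e',U'\rangle=O(E^b),\qquad\int_0^\tau\langle g,U'\rangle=O(E^b).$$

It remains to replace $\ell$ by $\lambda/2$ in (2.5). Write $2\langle e',U'\rangle=\|e'\|^2+\|U'\|^2-\|u'\|^2$. On each step, $\ell-\lambda/2$ has mean zero and $U'$ is constant. Moreover $\|u'\|^2$ is nonincreasing. Therefore

$$\Big|\int_0^\tau(\ell-\lambda/2)\langle e',U'\rangle\Big|\le\lambda W^2+\lambda^2V^2.$$

Since $\lambda\le E\le E^b$, identity (2.5) now gives $E^2\lesssim\lambda E^b$. That is, $E\lesssim\lambda^{1/(2-b)}$, and $1/(2-b)$ is the exponent (1.5). □

### 2.3. Optimality

**Theorem 2.3.** *Let $0\le\nu<1$, $H=\mathbb R^3$, $\beta=T=V=1$ and $K=2$.*

*(i) There is $c>0$ such that, for every sufficiently small $\lambda$, some data satisfying (H1) and (H2) give $\operatorname{err}(\lambda)\ge c\lambda^{p(\nu)}$ for both schemes (1.4).*

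*(ii) If $\varphi(\lambda)>0$ tends to $0$ with $\lambda$, then some fixed data satisfying (H1) and (H2) give, for both schemes,*

$$\limsup_{\lambda\to0}\frac{\operatorname{err}(\lambda)}{\varphi(\lambda)\lambda^{p(\nu)}}=+\infty.$$

*Both statements also hold with $\Psi=0$ and $p_0(\nu)$ in place of $p(\nu)$. The operator $A$ can be taken strongly monotone.*

*Proof.* The trajectory will be a thin helix along which the radial errors of successive steps add up. Since $p=p_0$ for $\nu\le1/2$, two cases suffice:

- the *free case*: $\Psi=0$ and $\mu=\nu$, for which we set $\kappa=0$;
- the *penalized case*: $\nu>1/2$ and $\mu=1/2$, for which we set $\kappa=1/2$.

Let $p$ be given by (1.5). Write $x=(X,z)\in\mathbb C\times\mathbb R$, with $\langle X,Y\rangle=\operatorname{Re}(X\overline Y)$, and take $x_0=(0,1)$.

Fix $0<\varepsilon\le1/4$ and a compact interval $J\subset\,]1/2,1[$ of positive length. For small $\lambda$ we construct a smooth field $B$ and a function $\psi\ge0$, both vanishing for $z\notin J$, with $\psi=0$ in the free case, such that

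$$\begin{gathered}\sup\|B\|\le\varepsilon,\qquad \|Bx-By\|\le\varepsilon\|x-y\|^\nu,\qquad B+\varepsilon I\text{ is monotone},\\ \psi\text{ is }\varepsilon\text{-Lipschitz},\qquad \psi+\tfrac\varepsilon2\|\cdot\|^2\text{ is convex}.\end{gathered} \tag{2.10}$$

The data

$$A=(1-\kappa)I+B,\qquad \Psi=\tfrac\kappa2\|\cdot\|^2+\psi \tag{2.11}$$

then satisfy (H1) and (H2). In Steps 1–4, implied constants depend only on $J$ and $\nu$.

*Step 1: parameters.* Let $\alpha\in\,]0,1/2]$, to be fixed later. Define $\omega\ge1$ and $r,v,q$ by

$$\lambda=\omega^{\sigma-1-1/(1-\mu)},\qquad r=\alpha\omega^{-1-\sigma},\qquad v=\omega r,\qquad q=\lambda\omega^2r.$$

Then $q=\alpha\omega^{-1/(1-\mu)}=\alpha\lambda^p$. Since $1+\sigma\le1/(1-\mu)$, we have $\lambda\omega^2\le1$ and $q\le r$.

Choose an interval $[z_-,z_+]$ in the interior of $J$ and smooth functions $h,\chi:\mathbb R\to[0,1]$. We require $h\not\equiv0$ to be supported in $]z_-,z_+[$, and $\chi$ to be supported in $J$ and equal to $1$ near $[z_-,z_+]$. Put

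$$\Gamma(z)=r\,h(z)e^{i\omega z},\qquad w=X-\Gamma(z).$$

Then $|\Gamma^{(n)}|\lesssim r\omega^n$ for $n\le3$. We call $\{|w|\le q\}$ the *tube*. In it, $|X|\le2r$.

Fix a smooth $\chi_0:\mathbb C\to[0,1]$ equal to $1$ for $|X|\le2$ and to $0$ for $|X|\ge3$. Fix also a smooth convex radial function $\Phi$ that vanishes on the unit disc, has bounded first and second derivatives, and satisfies $\nabla^2\Phi\ge I$ for $2\le|X|\le3$. For a large constant $\Lambda$, the field

$$R(X)=i\chi_0(X)X+\Lambda\nabla\Phi(X)$$

is monotone, because the symmetric part of the derivative of its first term is bounded and supported in that annulus. Consequently

$$R_s(X)=\omega s\,R(X/s) \tag{2.12}$$

is monotone, equals $i\omega X$ for $|X|\le s$, and has size $O(\omega s)$ and Lipschitz constant $O(\omega)$.

We will use the fact that a map bounded by $S$, with Lipschitz constant $L$, has $\nu$-Hölder constant at most $2S^{1-\nu}L^\nu$.

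*Step 2: the perturbation.* We first build a field $B^0$ with size $O(\alpha)$, Hölder constant $O(\alpha^{1-\nu})$, and $\langle DB^0d,d\rangle\ge-O(\alpha)\|d\|^2$ for all $d\in\mathbb R^3$.

If $\nu\le1/3$, then $q=r$ and $\omega r^{1-\nu}=\alpha^{1-\nu}$. We take $B^0=(R_{2r}(X),0)$.

If $\nu>1/3$, then $\sigma=2\nu/(1+\nu)>1/2$. The number $\rho=\omega^{\sigma-2}$ satisfies

$$2r\le\rho\le1/\omega,\qquad v\omega^2\rho=\alpha,\qquad v\rho^{-\nu}=\alpha.$$

Let $P=(i\omega\Gamma,\,-\langle i\omega\Gamma',w\rangle)$ and define

$$B^{\rm out}=\chi_0(X/\rho)P+\Lambda'v\,(\nabla\Phi(X/\rho),0),\qquad B^{\rm in}=\big(R_q(w),\,-\langle\Gamma',R_q(w)\rangle\big).$$

For $d=(Y,\zeta)$ and $|X|\le3\rho$, the mixed terms cancel and

$$\langle DP\,d,d\rangle=-\zeta^2\langle i\omega\Gamma'',w\rangle=O(\alpha\zeta^2).$$

Differentiating $\chi_0(X/\rho)$ produces a term supported in $2\rho\le|X|\le3\rho$, of size

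$$O\big((v/\rho)|Y|^2+\omega v|Y||\zeta|\big)=O\big((v/\rho)|Y|^2+\alpha\zeta^2\big).$$

For a large constant $\Lambda'$, its first part is dominated by the term containing $\Phi$. So $B^{\rm out}$ satisfies the required lower bound. It has size $O(v)$ and Lipschitz constant $O(v/\rho)$, hence Hölder constant $O(\alpha)$.

In the free case, with $Y_1=Y-\zeta\Gamma'$,

$$\langle DB^{\rm in}d,d\rangle=\langle DR_q\,Y_1,Y_1\rangle-\zeta^2\langle\Gamma'',R_q(w)\rangle\ge-O(v\omega^2q)\zeta^2\ge-O(\alpha)\zeta^2.$$

This field has size $O(\omega q)$ and Lipschitz constant $O(\omega)$, hence Hölder constant $O(\omega q^{1-\nu})=O(\alpha^{1-\nu})$. We take $B^0=B^{\rm out}+B^{\rm in}$. Thus in the free case, for every $\nu$, we have $B^0=(i\omega X,0)$ in the tube.

In the penalized case we take $B^0=B^{\rm out}$ and

$$\psi=\omega q\,\big|\chi(z)\,\chi_0(\omega X)\operatorname{Im}(Xe^{-i\omega z})\big|.$$

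Here $\omega q=\alpha/\omega$. The function inside the absolute value has gradient $O(1)$ and Hessian $O(\omega)$. So $\psi$ is $O(\alpha)$-Lipschitz, and adding $O(\alpha)\|\cdot\|^2$ makes it a maximum of two smooth convex functions.

In all cases, set

$$B=z\chi(z)B^0+(f(z),0),\qquad f=z\Gamma'-\Gamma-i\omega z\Gamma=r(zh'-h)e^{i\omega z}.$$

We have $|f|+|f'|\lesssim\alpha$, and $z\chi$ is nonnegative, bounded and Lipschitz. We can therefore fix $\alpha$, independently of $\lambda$, so that (2.10) holds and $|\Gamma'|\le1$.

*Step 3: the trajectory.* In this step and the next, $(A,\Psi)$ may be any data that satisfy (H1) and (H2) and agree with (2.11) on $\{z>\min J\}$.

On the curve $w=0$ we have $x+Bx=(z\Gamma',z)$. Also $\psi$ attains its minimum $0$ there, so $\kappa x\in\partial\Psi(x)$. Hence

$$u(t)=(\Gamma(e^{-t}),e^{-t})\qquad\text{as long as }e^{-t}>\min J.$$

In the tube, for $z$ near $[z_-,z_+]$,

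$$x+Bx=\begin{cases}(z\Gamma'+w+i\omega zw,\ z)&\text{in the free case},\\ (z\Gamma'+w,\ z-z\langle i\omega\Gamma',w\rangle)&\text{in the penalized case}.\end{cases} \tag{2.13}$$

In the penalized case, the subgradients of $\Psi$ there have the form

$$\kappa x+m\big(ie^{i\omega z},\,-\omega\operatorname{Re}(Xe^{-i\omega z})\big),\qquad|m|\le\omega q. \tag{2.14}$$

If $\operatorname{Im}(we^{-i\omega z})\ne0$, then $m$ has the same sign as this number and $|m|=\omega q$.

*Step 4: the drift of the iterates.* We show that $\operatorname{err}(\lambda)>\delta q$ for some fixed $\delta\in\,]0,1/2]$ and all small $\lambda$. Suppose instead that $\operatorname{err}(\lambda)\le\delta q$. Write

$$x_k=(X_k,z_k),\qquad w_k=X_k-\Gamma(z_k),\qquad Z_k=w_ke^{-i\omega z_k}.$$

Both $B$ and $\psi$ vanish on $\{X=0,\ z\ge z_+\}$. By uniqueness, the iterates coincide with those of the unperturbed linear problem up to the last index $k_0$ at which the latter satisfy $z_k\ge z_+$. In particular $Z_{k_0}=0$.

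Let $k_1$ be the first index with $e^{-k_1\lambda}\le z_-$. For $k_0\le k\le k_1$ we have $|z_k-e^{-k\lambda}|\le\delta q$ and $|w_k|\le2\delta q$. So (2.13) and (2.14) apply when $\lambda$ is small.

For $k_0<k\le k_1$, put $d_k=z_{k-1}-z_k$. In the free case $d_k=\lambda z_j$. In the penalized case

$$d_k=\lambda z_j+\lambda\,O(\lambda+\omega vq),$$

with $\lambda v=q/\omega$ and $\omega v^2\le\omega^{1-2\sigma}\to0$. In both cases, $d_k=\lambda(z_j+o(1))$ and $(d_k-\lambda z_j)\Gamma'(z_j)=\lambda\,o(q)$, uniformly in $k$ as $\lambda\to0$.

In what follows, upper signs refer to $j=k-1$ and lower signs to $j=k$. We have $\Gamma''=-\omega^2\Gamma+O(\omega r)$ and $\lambda\omega\to0$. Taylor's formula at $z_j$ gives

$$\begin{aligned}\Gamma(z_k)-\Gamma(z_{k-1})&=-d_k\Gamma'(z_j)\pm\tfrac12d_k^2\Gamma''(z_j)+O(\lambda^3\omega^3r)\\&=-\lambda z_j\Gamma'(z_j)\mp\tfrac12\lambda q\,z_j^2h(z_j)e^{i\omega z_k}+\lambda\,o(q).\end{aligned}$$

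Subtract this from the expression for $X_k-X_{k-1}$ given by (1.4). The terms $w_j$ and $\kappa(X_k-X_j)$ are $O(\delta q+\lambda v)$. With $\phi=\omega d_k$ and

$$S_k=\lambda q\big(\pm\tfrac12z_j^2h(z_j)+O(\delta)+o(1)\big),$$

we obtain

$$\begin{aligned}Z_k&=e^{i\phi}(1-i\phi)Z_{k-1}+S_k&&\text{(free case, }j=k-1),\\(1+i\phi)Z_k&=e^{i\phi}Z_{k-1}+S_k&&\text{(free case, }j=k),\\ Z_k+i\lambda m_k&=e^{i\phi}Z_{k-1}+S_k&&\text{(penalized case)},\end{aligned} \tag{2.15}$$

where $m_k$ is the coefficient in (2.14) at $x_k$.

In the penalized case every $Z_k$ is real. Indeed, if $Z_{k-1}$ is real, the imaginary part of the right side is $O(\lambda\omega\delta q+\lambda q)$. Its modulus is less than $\lambda\omega q$ when $\delta$ and $\lambda$ are small. If $\operatorname{Im}Z_k$ were nonzero, the imaginary part of the left side would have modulus greater than $\lambda\omega q$.

The factors $e^{i\phi}(1-i\phi)$, $e^{i\phi}/(1+i\phi)$ and $\cos\phi$ all equal $1+O(\phi^2)$, and $\phi^2\lesssim\lambda^2\omega^2\le\lambda$. So in every case

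$$\operatorname{Re}(Z_k-Z_{k-1})=\lambda q\big(\pm\tfrac12z_j^2h(z_j)+O(\delta)+o(1)\big).$$

Summing over $k_0<k\le k_1$ produces a Riemann sum for $\int_0^1e^{-2t}h(e^{-t})\,dt=\int zh(z)\,dz>0$. Thus

$$2\delta\ge\frac{|Z_{k_1}|}q\ge\frac12\int zh(z)\,dz-O(\delta)-o(1).$$

This is false for a small fixed $\delta$ and all small $\lambda$. Hence $\operatorname{err}(\lambda)>\delta\alpha\lambda^p$, which proves (i).

*Step 5: one fixed problem.* Take disjoint intervals $J_1,J_2,\dots$ in $]1/2,1[$, each lying to the right of the previous one. We choose $\varepsilon_n$ and $\lambda_n$ successively, with $\sum\varepsilon_n\le1/4$.

Given $\varepsilon_n$, let $c_n$ be the constant $\delta\alpha$ obtained for $(J_n,\varepsilon_n)$. Choose $\lambda_n<1/n$ so small that Step 4 applies and $c_n\ge n\varphi(\lambda_n)$. Let $B_n,\psi_n$ be the corresponding perturbations.

The earlier perturbations vanish on $\{z>\min J_n\}$. So the data (2.11) built from the sum of the first $n$ perturbations satisfy

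$$\operatorname{err}(\lambda_n)>n\,\varphi(\lambda_n)\lambda_n^p. \tag{2.16}$$

Put $\varepsilon'=\sum_{l>n}\varepsilon_l$. The later perturbations change $A$ by at most $\varepsilon'$. They change $\Psi$ by an $\varepsilon'$-Lipschitz function, and hence $\partial\Psi$ by at most $\varepsilon'$ in Hausdorff distance. By monotonicity, the trajectory on $[0,1]$ moves by at most $2\varepsilon'$, and the resolvents of step $\lambda_n$ by at most $2\lambda_n\varepsilon'$. By continuity of $A$, the finitely many iterates in (2.16) move by an amount that tends to $0$ with $\varepsilon'$.

We can therefore choose the later $\varepsilon_l$ so small that (2.16) persists. The data (2.11) with $B=\sum B_n$ and $\psi=\sum\psi_n$ then satisfy (H1), (H2), and (2.16) for every $n$. Moreover, $A-\frac14I$ is monotone. □

**Remark 2.4.** (i) The two breaks in the table have different causes. Up to $\nu=1/3$, the worst field is a rigid rotation on a cylinder containing the helix. Beyond it, rigidity on a much thinner tube around the helix is worse. Beyond $\nu=1/2$, a convex penalty can turn the error vector faster than the Hölder field can.

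(ii) Theorem 2.3(i) also holds in $\mathbb R^4$ with $\Psi$ an indicator function, that is, for the projected scheme. Given its data, set $C_n=\{(x,y):y\ge\Psi(x)/n\}$ and $A_n(x,y)=(Ax,n)$, and start at $(x_0,\Psi(x_0)/n)$. The constants $K$ and $V$ are unchanged. The functions $ny+\delta_{C_n}(x,y)$ epi-converge to $\Psi(x)+\delta_{\{0\}}(y)$, and $A$ is Lipschitz. For fixed $\lambda$, the iterates and the trajectory therefore converge to the original ones, by [13, Theorems 12.32 and 12.35] and [10, Theorem 3.16].

## 3. Applications

In this section $A$ satisfies (H1), $x_0\in C$, and $u$ solves

$$u'+Au+N_C(u)\ni0,\qquad u(0)=x_0. \tag{3.1}$$

Constants depend only on $\nu,K,T$ and $\|Ax_0\|$.

### (1) Exact Penalization

Let $\Psi=\operatorname{dist}(\cdot,C)$, and let $P_C$ be the projection onto $C$. By Step 1 of the proof of Theorem 2.2, the projected iterates $x_k=P_C(x_{k-1}-\lambda Ax_{k-1})$ satisfy $\|Ax_k\|\le\beta_*$ for $k\lambda\le T$, with $\beta_*$ independent of $\lambda$.

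As recalled in [3], $(I+t\partial\Psi)^{-1}x=P_Cx$ whenever $\operatorname{dist}(x,C)\le t$. So for $\lambda_k=\lambda$ and any sequence $\beta_k\ge\beta_*$, algorithm (1.2) produces the projected iterates up to time $T$. It follows (3.1) with error $O(\lambda^{p(\nu)})$.

### (2) Classical Penalization

Let $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$. Then (H2) holds with $V=\|Ax_0\|$ for every $\beta$. Let $u_\beta$ solve (1.3), and put

$$\xi_\beta=\beta(u_\beta-P_Cu_\beta)\in N_C(P_Cu_\beta),\qquad \xi=-u'-Au\in N_C(u).$$

Monotonicity gives the familiar estimate

$$\frac12\frac d{dt}\|u_\beta-u\|^2\le-\frac1\beta\langle\xi_\beta-\xi,\xi_\beta\rangle\le\frac{\|\xi\|^2}{4\beta}.$$

The constant in Theorem 2.2 is independent of $\beta$. Hence the iteration

$$x_k=\frac{I+\lambda\beta P_C}{1+\lambda\beta}\,(x_{k-1}-\lambda Ax_{k-1})$$

follows (3.1) with error $O(\lambda^{p(\nu)}+\beta^{-1/2})$, with no restriction on $\lambda\beta$.

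### (3) Saddle-Point Problems

If $L(x,y)$ is convex-concave with a continuous, $\nu$-Hölder gradient, then $A=(\nabla_xL,-\nabla_yL)$ satisfies (H1). Projected gradient descent-ascent with a constant step therefore follows the constrained saddle flow on $[0,T]$ with order at least $p(\nu)$. For $\nu=1/2$ this order is $6/7$, whatever the closed convex constraints.

## 4. The Multivalued Case

For general maximal monotone operators, the order $1/2$ of [4] is not a phenomenon of infinite dimension, nor of multivaluedness. The following is Theorem 2.3(ii) with $\nu=0$.

**Corollary 4.1.** *If $\varphi(\lambda)>0$ tends to $0$ with $\lambda$, there are a continuous, strongly monotone $A:\mathbb R^3\to\mathbb R^3$ and an initial point for which the implicit Euler error for $u'+Au=0$ on $[0,1]$ is not $O(\varphi(\lambda)\sqrt\lambda)$.*

To reach multivalued operators, [3] applies (1.2) to $A_\gamma$. With $\gamma=\lambda$ and $\Psi$ the indicator function of $C$, this gives

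$$x_k=P_C(I+\lambda A)^{-1}x_{k-1}. \tag{4.1}$$

For Hölder operators this substitution loses accuracy, since $1/(2-\nu)<p(\nu)$ when $0<\nu<1$.

**Proposition 4.2.** *Let $0\le\nu<1$ and $0<\lambda\le1$. There are a line $C$ in the plane and an operator $A$ satisfying (H1), with an absolute constant $K$, such that $x_0=0$ solves (1.1), $\|Ax_0\|=1$, and the iterates (4.1) satisfy*

$$\max_{k\lambda\le1}\|x_k-x_0\|\ge\tfrac14\lambda^{1/(2-\nu)}.$$

*Proof.* Take $H=\mathbb C$, $C=\mathbb R$ and $\omega=\lambda^{-(1-\nu)/(2-\nu)}$. Let $A=R_s+i$, with $R_s$ as in (2.12) and $s=2\lambda\omega$. Its Hölder constant is $O(\omega s^{1-\nu})=O(1)$, and $-A0=-i\in N_C(0)$.

For real $x$ with $|x|\le\lambda\omega$, the point $(x-i\lambda)/(1+i\lambda\omega)$ has modulus at most $s$, so it equals $(I+\lambda A)^{-1}x$. Its real part is $(x-\lambda^2\omega)/(1+\lambda^2\omega^2)$. By induction, for $k\lambda\le1$,

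$$x_k=-\frac{1-(1+\lambda^2\omega^2)^{-k}}\omega,\qquad \frac{k\lambda^2\omega}{1+k\lambda^2\omega^2}\le|x_k|\le k\lambda^2\omega\le\lambda\omega.$$

Since $\lambda\omega^2\le1$, the choice $k=\lfloor1/\lambda\rfloor$ gives $|x_k|\ge\lambda\omega/4=\frac14\lambda^{1/(2-\nu)}$. □

## 5. Conclusion

For constant parameters and bounded time intervals, we have found the exact worst-case order of the penalization-gradient algorithm and of the implicit Euler scheme for Hölder continuous monotone operators. The order rises from $1/2$ to $1$ through three regimes, and the presence of a convex penalty affects it only when $\nu>1/2$. Three dimensions suffice to show optimality. Variable steps, unbounded time intervals and fixed problems in the plane are not covered.
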